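\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{The Lagrangian formulation of optimal transport with a non--convex cost for semimartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mikami and Yamamoto represented the Monge--Kantorovich problem with a cost of concave type as a least action problem for absolutely continuous processes, and left open the extension to semimartingales. We give this extension for a constant diffusion matrix and almost surely bounded adapted drifts. Under mild assumptions on the cost, the least action is either infinite or equal to the Monge--Kantorovich cost between the uncontrolled terminal law and the target. For nondegenerate noise and a class of costs containing $|u|^p$, $0<p\le1$, we determine exactly which case occurs. For $p<1$ the criterion involves the space $W^{1-p,1}$, and a finite positive value is never attained.
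\end{abstract}

Keywords: non--convex cost, semimartingale, stochastic optimal transport, Metropolis algorithm, Besov space

AMS subject classifications: 49Q22, 93E20, 60H30

\section{Introduction}\label{s1}

Write $\mathcal{P}(\R^d)$, $d\ge1$, for the set of Borel probability measures on $\R^d$, and $P^X$ for the law of a random variable $X$. Given a Borel function $\ell:[0,\infty)\to[0,\infty)$ and finite Borel measures $\mu,\nu$ of equal mass, the Monge--Kantorovich problem is
\[
T(\mu,\nu):=\inf\Big\{\int\ell(|y-x|)\,\pi(dx\,dy):\pi\text{ has marginals }\mu,\nu\Big\}.
\]
For $\ell(u)=u$ we write $T_1$. See \cite{V} for the general theory and \cite{GM,PPS} for concave costs.

For a cost such as $\ell(u)=u^p$, $0<p<1$, the action $\int_0^1\ell(|X'(t)|)dt$ does not represent $T$, because fast motion is almost free. Mikami and Yamamoto \cite{MY} overcame this by normalizing the action. For $\varphi\in L^\infty([0,1];\R^d)$, put
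\[
D_1(\varphi):=\Big|\int_0^1\varphi(t)dt\Big|,\qquad D_2(\varphi):=\|\varphi\|_1,
\]
and, for $i=1,2$ and $D_i(\varphi)>0$,
\begin{equation}\label{J}
N_i(\varphi):=\frac{\|\varphi\|_\infty}{D_i(\varphi)}\ge1,\qquad
J_i(\varphi):=N_i(\varphi)\int_0^1\ell\Big(\frac{|\varphi(t)|}{N_i(\varphi)}\Big)dt.
\end{equation}
We set $J_i(0):=0$, and $J_1(\varphi):=\infty$ if $D_1(\varphi)=0<D_2(\varphi)$ (see Remark \ref{loops}). Let $\tilde V_i(P_0,P_1)$ be the infimum of $E[J_i(X')]$ over processes with Lipschitz paths, $P^{X(0)}=P_0$ and $P^{X(1)}=P_1$. The main result of \cite{MY} is that
\begin{equation}\label{MY}
\tilde V_i(P_0,P_1)=T(P_0,P_1)
\end{equation}
for $i=1$ if $\ell(0)=0$ and $\ell(u)/u$ is non--increasing, and for $i=2$ if $\ell$ is moreover non--decreasing and positive on $(0,\infty)$. They also describe the minimizers, and they name the case of semimartingales as a problem for future work.

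We treat that problem for a constant $d\times d$ matrix $\sigma$. Let $\mathcal{A}^\sigma(P_0,P_1)$ be the set of pairs $(X,\beta)$, on arbitrary filtered probability spaces, such that
\begin{equation}\label{SDE}
X(t)=X(0)+\int_0^t\beta(s)ds+\sigma W(t),\qquad P^{X(0)}=P_0,\quad P^{X(1)}=P_1.
\end{equation}
Here $W$ is an $(\F_t)$--Brownian motion, $X(0)$ is $\F_0$--measurable, and $\beta$ is progressively measurable with $\|\beta\|_\infty<\infty$ a.s. With $\inf\emptyset=\infty$, define
\[
\tilde V_i^\sigma(P_0,P_1):=\inf\{E[J_i(\beta)]:(X,\beta)\in\mathcal{A}^\sigma(P_0,P_1)\},
\]
so that $\tilde V_i^0=\tilde V_i$. The uncontrolled process and its terminal law are denoted by
\[
Z(t):=X(0)+\sigma W(t),\qquad Q:=P^{Z(1)}=P_0*N(0,\sigma\sigma^*).
\]
The extension of (\ref{MY}) that we prove is
\begin{equation}\label{main}
\tilde V_i^\sigma(P_0,P_1)=T(Q,P_1).
\end{equation}

The inequality $\ge$ follows from the pathwise estimate of \cite{MY}. The converse is proved there with straight lines, which are no longer available: the drift cannot see $Z(1)$, and the law $P_1$ has to be reached exactly. Late corrections need a high speed, and through $\|\beta\|_\infty$ they raise the price of all earlier motion. As a result, (\ref{main}) can fail even if $P_1$ has a bounded density with compact support.

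We first show that (\ref{main}) can fail only by the left--hand side being infinite (Theorem \ref{t1}). For invertible $\sigma$, we then give a necessary and sufficient condition for finiteness, without moment assumptions (Theorem \ref{t2}). We also prove (\ref{main}) for $i=1$ and costs that need be neither monotone nor continuous (Theorem \ref{t3}). Finally, for smooth costs with $\ell''<0$ the noise destroys the minimizers found in \cite{MY} (Theorem \ref{t4}).

Stochastic optimal transport with a convex cost is studied in \cite{MT,TT}, and the Markov property for non--convex costs in dimension one in \cite{M1}. The closest later work known to us is \cite{M2}. It deals with the action without normalization and shows, among other things, that the value is zero or infinite for costs of sublinear growth (compare Corollary \ref{c1}). We know of no earlier result on $\tilde V_i^\sigma$ for $\sigma\neq0$. Diffusion matrices that depend on the state are not treated here.

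The proofs borrow several ideas. We reach $P_1$ by letting the drift cancel the Brownian increments rejected by the Metropolis algorithm \cite{Met}. We regularize couplings by a variant of the block approximation of \cite{CDPS}. The necessary condition comes from testing a law against finite differences, as in \cite{DR,R}; see \cite{BK} for the regularity of densities under a deterministic bound on the drift.

\begin{remark}\label{loops}
In \cite{MY}, $N_1(\varphi):=1$ if $D_1(\varphi)=0$, and closed loops are then discarded since they do not help. Our convention discards them from the outset. It changes neither $\tilde V_2^\sigma$ nor (\ref{MY}). Under (A1) below, the convention of \cite{MY} gives a value between $T(Q,P_1)$ and $\tilde V_1^\sigma(P_0,P_1)$. So whenever (\ref{main}) holds for our convention, it holds for theirs.
\end{remark}

Section \ref{s2} contains the statements and section \ref{s3} the proofs. Some elementary estimates are verified in the Appendix.

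\section{Main result}\label{s2}

We use the following assumptions, where $\ell'(0+):=\lim_{u\downarrow0}\ell(u)/u\in[0,\infty]$.

\medskip\noindent
(A1). $\ell(0)=0$, and $\ell(u)/u$ is non--increasing on $(0,\infty)$.

\noindent
(A2). $\ell$ is non--decreasing, $\ell>0$ on $(0,\infty)$, and $\ell(0+)=0$.

\noindent
(A3). (i) There are $q\in(0,1)$ and $C$ such that $\ell(ru)\le Cr^q\ell(u)$ for $r,u\in(0,1]$.\\
(ii) Either $\ell'(0+)<\infty$, or there is $C$ such that $\int_u^1\ell(r)r^{-2}dr\le C\ell(u)/u$ for $u\in(0,1]$.

\begin{remark}
(A1) is the assumption (A1,i) of \cite{MY}. Every nonzero continuous concave $\ell\geq0$ with $\ell(0)=0$ satisfies (A1)--(A2). (A3) holds if $\ell(u)/u^p$ is bounded and bounded away from zero on $(0,1]$ for some $p\in(0,1]$. In particular, (A1), (A2) and $\ell'(0+)<\infty$ imply (A3).
\end{remark}

Our first theorem allows any matrix $\sigma$ and any marginals.

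\begin{theorem}\label{t1}
Assume (A1), and let $P_0,P_1\in\mathcal{P}(\R^d)$.\\
(i) $T(Q,P_1)\le\tilde V_1^\sigma(P_0,P_1)$. Under (A2), $T(Q,P_1)\le\tilde V_2^\sigma(P_0,P_1)\le\tilde V_1^\sigma(P_0,P_1)$.\\
(ii) Assume (A2), and also (A3,i) if $\sigma$ has rank one. Let $i\in\{1,2\}$. If $\tilde V_i^\sigma(P_0,P_1)<\infty$, then
\[
\tilde V_i^\sigma(P_0,P_1)=T(Q,P_1).
\]
\end{theorem}

To decide finiteness we need a function space. For $f\in L^1(\R^d)$, put
\[
w_f(r):=\sup_{|z|\le r}\|f(\cdot+z)-f\|_{L^1}.
\]
Let $B_\ell:=L^1(\R^d)$ if $\ell'(0+)<\infty$, and otherwise
\[
B_\ell:=\Big\{f\in L^1(\R^d):\int_0^1w_f(r)\frac{\ell(r)}{r^2}dr<\infty\Big\}.
\]
Let $\mathcal{S}_\ell$ be the set of integrable functions that are a.e.\ equal to a countable sum of nonnegative elements of $B_\ell$. No summability of norms in $B_\ell$ is required.

For invertible $\sigma$, let $\Gamma_t$ be the density of $\sigma W(t)$, and let $g:=P_0*\Gamma_1$ be the continuous density of $Q$. The relevant condition on $(P_0,P_1)$ is the following.

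\medskip\noindent
(R). $P_1(dx)=(g-k+h)(x)dx$, where $h\in\mathcal{S}_\ell$, $k$ is lower semicontinuous, and for some $c>0$,
\begin{equation}\label{k}
c\,e^{-|x|^2/c}\le k(x)\le g(x),\qquad x\in\R^d.
\end{equation}
One may think of $k$ as the mass that the drift removes from $Q$, and of $h$ as the mass that it deposits.

\begin{theorem}\label{t2}
Assume (A1)--(A2), and let $\sigma$ be invertible and $P_0,P_1\in\mathcal{P}(\R^d)$.\\
(i) $\mathcal{A}^\sigma(P_0,P_1)\ne\emptyset$ if and only if $P_1(dx)\ll dx$.\\
(ii) If (A3,i) and (R) hold, then
\begin{equation}\label{both}
\tilde V_1^\sigma(P_0,P_1)=\tilde V_2^\sigma(P_0,P_1)=T(Q,P_1).
\end{equation}
(iii) If (A3,i,ii) hold and (R) fails, then $\tilde V_1^\sigma(P_0,P_1)=\tilde V_2^\sigma(P_0,P_1)=\infty$.\\
(iv) If $\ell'(0+)<\infty$, then (\ref{both}) holds whenever $P_1(dx)\ll dx$. If $\ell'(0+)=\infty$, there is a compact set $K$ of positive Lebesgue measure, depending only on $\ell$ and $d$, such that $\tilde V_1^\sigma(P_0,P_1)=\tilde V_2^\sigma(P_0,P_1)=\infty$ whenever $P_1(K)=1$.
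\end{theorem}

Thus, under (A1)--(A3), $\tilde V_i^\sigma(P_0,P_1)$ is finite if and only if (R) holds and $T(Q,P_1)$ is finite.

\begin{remark}\label{rS}
(i) For $\ell(u)=u^p$, $0<p<1$, $B_\ell$ is the Besov space $B^{1-p}_{1,1}=W^{1-p,1}(\R^d)$.\\
(ii) If $P_1$ has a density $f\in\mathcal{S}_\ell$, then (R) holds for every $P_0$, with $k=g$ and $h=f$. Under (A3,i), $B_\ell$ contains every integrable function of bounded variation, since then $w_f(r)=O(r)$. A lower semicontinuous density is an increasing limit of nonnegative Lipschitz functions with compact support, so it lies in $\mathcal{S}_\ell$. So does an a.e.\ continuous density, which agrees a.e.\ with its lower semicontinuous envelope.\\
(iii) Under (A1)--(A2), the triangle inequality gives $T(Q,P_1)\to T(P_0,P_1)$ as $\sigma\to0$. Hence, under (A3,i), (\ref{MY}) is the zero--noise limit of (\ref{both}) for every target with a density in $\mathcal{S}_\ell$. For $P_0=\delta_0$ and the uniform law $P_1$ on $K$, the values $\tilde V_i^\sigma$ do not converge to $\tilde V_i$.
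\end{remark}

For $i=1$, (\ref{MY}) needs neither monotonicity nor continuity of $\ell$. With noise, a bound at the origin is enough.

\begin{theorem}\label{t3}
Assume (A1), and that $\ell(u)\le Cu^p$ on $[0,1]$ for some $C$ and $p\in(0,1]$. Let $\sigma$ be invertible and let $P_0,P_1$ have finite first moments. Suppose that $P_1$ has a density and, if $p<1$, that this density is a countable sum of nonnegative elements of $W^{1-p,1}(\R^d)$. Then $\tilde V_1^\sigma(P_0,P_1)=T(Q,P_1)$.
\end{theorem}

For $\sigma=0$, each optimal coupling gives many minimizers \cite[Theorem 2.1]{MY}. The situation with noise is different.

\begin{theorem}\label{t4}
In the setting of Theorem \ref{t1}, (ii), let $\sigma$ be invertible, $\ell\in C^2((0,\infty))$ and $\ell''<0$. If $P_1\ne Q$ and $\tilde V_i^\sigma(P_0,P_1)<\infty$, then $\tilde V_i^\sigma(P_0,P_1)$ has no minimizer.
\end{theorem}

We also obtain the counterpart of \cite[Corollary 2.2]{MY} for the action without normalization. Put $C_\ell:=\lim_{u\to\infty}\ell(u)/u$.

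\begin{corollary}\label{c1}
Assume (A1) and that $\ell$ is bounded on $[0,1]$. If $\sigma$ is invertible, $P_1(dx)\ll dx$ and $T_1(Q,P_1)<\infty$, then
\[
\inf\Big\{E\Big[\int_0^1\ell(|\beta(t)|)dt\Big]:(X,\beta)\in\mathcal{A}^\sigma(P_0,P_1)\Big\}=C_\ell\,T_1(Q,P_1).
\]
\end{corollary}

\section{Proofs of results in section 2}\label{s3}

We begin with some estimates, of which (\ref{e1})--(\ref{e6}) are checked in the Appendix. The letter $C$ denotes constants that may change from line to line. For $N>0$, put
\[
F(\varphi,N):=N\int_0^1\ell(|\varphi(t)|/N)dt,\qquad\Psi(N):=N\ell(1/N).
\]
Under (A1), $F$ and $\Psi$ are non--decreasing in $N$, and
\begin{equation}\label{e1}
J_1(\varphi)\ge J_2(\varphi),\qquad J_i(\varphi)\ge\ell(D_i(\varphi)).
\end{equation}
Under (A1)--(A2),
\begin{gather}
(1\wedge\lambda)\ell(u)\le\ell(\lambda u)\le(1\vee\lambda)\ell(u),\qquad\ell(u+v)\le\ell(u)+\ell(v),\label{e2}\\
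\Psi(N)\int_0^1(1\wedge|\varphi(t)|)dt\le F(\varphi,N)\le\Psi(N)(1+\|\varphi\|_1).\label{e3}
\end{gather}
Moreover, for $\lambda,R\ge1$,
\begin{equation}\label{e4}
\begin{aligned}
F(\varphi,\lambda N)&\le\lambda F(\varphi,N),\\
F(\varphi,\lambda N)&\le CR\lambda^{1-q}F(\varphi,N)\quad\text{if (A3,i) holds and }\|\varphi\|_\infty\le RN.
\end{aligned}
\end{equation}
Taking $|\varphi|\equiv1$ gives the same bounds for $\Psi$, the second one for $N\ge1$.

For $0<\delta\le1$, define the time compression
\[
\varphi^\delta(t):=\frac1\delta\,\varphi\Big(\frac{t-1+\delta}{\delta}\Big)\quad(1-\delta\le t\le1),\qquad\varphi^\delta(t):=0\quad(t<1-\delta).
\]
It preserves progressive measurability, because $(t-1+\delta)/\delta\le t$, and
\begin{equation}\label{e5}
\int_0^1\varphi^\delta(t)dt=\int_0^1\varphi(t)dt,\qquad J_i(\varphi^\delta)=J_i(\varphi).
\end{equation}
If $0<\kappa<\operatorname{rank}\sigma$, then
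\begin{equation}\label{e6}
\sup\{E[|Z(s)-y|^{-\kappa}]:y\in\R^d,\ 1/2\le s\le1\}<\infty.
\end{equation}

For a drift $\beta$ and $R\ge1$, the events
\[
O_R(\beta):=\Big\{\int_0^{1-1/R}(1\wedge|\beta(t)|)dt\ge\frac1R\Big\}\in\F_{1-1/R}
\]
increase to $\{\|\beta\|_1>0\}$ as $R\to\infty$. By (\ref{e3}),
\begin{equation}\label{e7}
\Psi(N_i(\beta))\le RJ_i(\beta)\quad\text{on }O_R(\beta)\cap\{J_i(\beta)<\infty\}.
\end{equation}

Under (A1)--(A2), $\ell(|x-y|)$ is a continuous metric. The Kantorovich--Rubinstein theorem \cite[Theorem 1.14]{V} therefore gives, in $[0,\infty]$,
\begin{equation}\label{KR}
T(\mu,\nu)=\sup\Big\{\int\phi\,d(\nu-\mu):\phi\text{ bounded},\ |\phi(x)-\phi(y)|\le\ell(|x-y|)\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Part (i) follows from (\ref{e1}), since $D_2(\beta)\ge D_1(\beta)=|X(1)-Z(1)|$.

We turn to (ii). For $\sigma=0$, straight lines give the result, as in \cite{MY}. Let $\sigma\ne0$. If $\operatorname{rank}\sigma\ge2$, put $q:=0$; the second line of (\ref{e4}) then follows from the first, without (A3,i). In either case we can fix $\kappa$ with $1-q<\kappa<\operatorname{rank}\sigma$.

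Take $(Y,\alpha)\in\mathcal{A}^\sigma(P_0,P_1)$ on $(\Omega,(\F_t),P)$ such that $J:=J_i(\alpha)$ is integrable. Put $Z:=Y(0)+\sigma W$, $M:=\|\alpha\|_\infty$, and $N:=N_i(\alpha)$ on $\{M>0\}$. We may assume $P(M>0)>0$, since otherwise both values vanish. We shall build a process that has no drift before a time $s$ close to $1$ and then joins a suitably chosen path of $Y$.

Fix $\e\in(0,1)$. For $R\ge2$, $0\le\delta<1/R$ and $s:=1-\delta$, let
\[
G_\delta:=O_R(\alpha)\cap\Big\{\|\alpha1_{[0,s]}\|_\infty\le R,\ \sup_{t\le s}|Z(t)|\le R\Big\}\in\F_s.
\]
Then $G_\delta\supset G_0$, and $G_0$ increases to $\{0<M<\infty\}$ as $R\to\infty$. Fix $R$ such that $P(G_0)>0$ and $E[J;G_0^c]\le\e$. From now on $\delta>0$ and $G:=G_\delta$. Constants may depend on $\e$ and $R$, but not on $\delta$.

{\it Step 1: the transport problem at time $s$.}
Let $\mu:=P(Z(s)\in\cdot\,,G)$ and $\nu:=P(Y(s)\in\cdot\,,G)$. They are carried by the centered balls of radii $R$ and $2R$. For $\phi$ as in (\ref{KR}),
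\begin{align*}
\int\phi\,d(\nu-\mu)\le{}&\int\phi\,d(P_1-Q)+E[\ell(|Y(1)-Z(1)|);G^c]\\
&+2E[\ell(|\sigma W(\delta)|)]+E\Big[\ell\Big(\int_s^1|\alpha(t)|dt\Big)\Big].
\end{align*}
By (\ref{e1}), the integrands in the second and fourth terms are at most $J$. Dominated convergence and (\ref{KR}) give
\begin{equation}\label{st1}
\limsup_{\delta\to0}T(\mu,\nu)\le T(Q,P_1)+\e.
\end{equation}

{\it Step 2: a coupling with a bounded density.}
Choose $\eta\in(0,1)$ with $\ell(\eta)+2\eta\ell(2R)\le\e$. Partition $\{|z|\le R\}$ into Borel sets $I_1,\dots,I_n$ of diameter at most $\eta$, and put $\chi_j:=(1-\eta)1_{I_j}+\eta/n$. Then $\sum_j\chi_j=1$ on this ball. Let $\pi(dz\,dy)=\pi_y(dz)\nu(dy)$ be optimal for $T(\mu,\nu)$, and set
\[
\rho(z',y):=\sum_{j=1}^n\chi_j(z')\frac{\int\chi_jd\pi_y}{\int\chi_jd\mu}\le\frac{n}{\eta P(G_0)},\qquad|z'|\le R.
\]
The measure $\rho(z',y)\mu(dz')\nu(dy)$ has marginals $\mu$ and $\nu$. It is the $(z',y)$--marginal of the measure
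\[
\frac{\chi_j(z')\chi_j(z)}{\int\chi_jd\mu}\,\mu(dz')\,\pi(dz\,dy)
\]
in the variables $(j,z',z,y)$. Under the latter, $(j,z)$ and $(j,z')$ both have the distribution $\chi_j(z)\mu(dz)$. So $z$ and $z'$ both lie in $I_j$ outside a set of mass at most $2\eta$. By the triangle inequality,
\begin{equation}\label{st2}
\iint\ell(|y-z'|)\rho(z',y)\mu(dz')\nu(dy)\le T(\mu,\nu)+\e.
\end{equation}

{\it Step 3: the new process.}
On $\Omega\times\Omega\ni(\omega',\omega)$, let $\hat P$ be the sum of the image of $1_{G^c}P$ under $\omega\mapsto(\omega,\omega)$ and of
\[
1_G(\omega')1_G(\omega)\rho(Z(s,\omega'),Y(s,\omega))P(d\omega')P(d\omega).
\]
Both marginals of $\hat P$ equal $P$. Random variables and events on $\Omega$ are evaluated at $\omega$ unless $\omega'$ is displayed. Put $\hat\F_t:=\F_t\otimes\{\emptyset,\Omega\}$ for $t<s$, $\hat\F_t:=\F_s\otimes\F_t$ for $t\ge s$, and
\[
\hat W(t):=W(t\wedge s,\omega')+W(t\vee s)-W(s).
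\]
For bounded $\F_s$--measurable $a$, the conditional expectation $\hat E[a(\omega')|\omega]$ is $\F_s$--measurable. Hence the increments of $W$ after a time $t\ge s$ are independent of $\hat\F_t$. As the first marginal of $\hat P$ is $P$, it follows that $\hat W$ is an $(\hat\F_t)$--Brownian motion. Define
\[
\xi:=Y(s)-Z(s,\omega'),\qquad
\beta:=\begin{cases}(\alpha+\xi/\delta)1_{[s,1]}&\text{on }G,\\ \alpha^\delta&\text{on }G^c.\end{cases}
\]
This drift vanishes before $s$ and is $(\hat\F_t)$--progressively measurable. The process $X(t):=Y(0,\omega')+\int_0^t\beta(r)dr+\sigma\hat W(t)$ satisfies $X(1)=Y(1)$, $\hat P$--a.s. So $(X,\beta)\in\mathcal{A}^\sigma(P_0,P_1)$, and by (\ref{e5}),
\begin{equation}\label{st3}
\hat E[J_i(\beta);G^c]=E[J;G^c]\le\e.
\end{equation}

{\it Step 4: a dominating function on $G$.}
On $G$, put $D:=D_1(\beta)=|\xi+\int_s^1\alpha(t)dt|$. Given $\omega\in G$, the law of $Z(s,\omega')$ is at most $CP^{Z(s)}$. By (\ref{e6}),
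\begin{equation}\label{neg}
\hat E[D^{-\kappa}+|\xi|^{-\kappa}\,|\,\omega]\le C\quad\text{on }G.
\end{equation}
In particular $D>0$ a.s.\ on $G$. We claim that
\begin{equation}\label{dom}
J_i(\beta)\le C(1+D^{q-1})J\quad\text{on }G.
\end{equation}
On $G$ we have $|\xi|\le3R$ and $\|\beta-\alpha\|_1\le4R$, so $D_i(\alpha)\le D_i(\beta)+4R$. With $\bar N:=N\vee\delta^{-1}$,
\[
\|\beta\|_\infty\le ND_i(\alpha)+3R/\delta\le\bar N(D_i(\beta)+7R).
\]
Thus $N_i(\beta)\le(1+7R/D_i(\beta))\bar N$. Use the first line of (\ref{e4}) if $D_i(\beta)\ge1$. Otherwise $\|\beta\|_\infty\le8R\bar N$, and we use the second line. In both cases
\[
J_i(\beta)\le C(1+D^{q-1})F(\beta,\bar N).
\]
By (\ref{e2}),
\[
F(\beta,\bar N)\le\bar N\int_s^1\ell(|\alpha(t)|/\bar N)dt+3R\,\Psi(\delta\bar N).
\]
If $\bar N=N$, the first term is at most $J$. If $\bar N=1/\delta$, it is at most $\ell(M/N)=\ell(D_i(\alpha))\le J$. Since $\delta\bar N\le N$, the second term is at most $3R^2J$ by (\ref{e7}). This proves (\ref{dom}).

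{\it Step 5: conclusion.}
Let $H:=\{\delta M\le\e|\xi|\}$. On $G\cap H$,
\[
(1-\e)|\xi|\le D_i(\beta)\le\delta\|\beta\|_\infty\le(1+\e)|\xi|,
\]
and therefore
\begin{equation}\label{good}
J_i(\beta)\le\delta N_i(\beta)\ell(D_i(\beta))\le\frac{(1+\e)^2}{1-\e}\ell(|\xi|).
\end{equation}
By (\ref{neg}) and Markov's inequality, $\hat P(H^c|\omega)\le C(1\wedge\delta M)^\kappa$ on $G$. Apply H\"older's inequality, conditionally on $\omega$, with the exponent $\kappa/(1-q)>1$. From (\ref{neg})--(\ref{dom}) we get
\[
\hat E[J_i(\beta);G\cap H^c]\le CE[J\,(1\wedge\delta M)^{\kappa-1+q}]\to0,\qquad\delta\to0.
\]
Together with (\ref{st1})--(\ref{st3}) and (\ref{good}), this yields
\[
\tilde V_i^\sigma(P_0,P_1)\le\e+\frac{(1+\e)^2}{1-\e}\big(T(Q,P_1)+2\e\big).
\]
Let $\e\to0$.
\end{proof}

From here on $\sigma$ is invertible. Theorem \ref{t2} rests on four lemmas. The first one reaches a given density exactly with finitely many corrections.

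\begin{lemma}\label{lM}
Let $P_1(dx)=f(x)dx$. Then $\mathcal{A}^\sigma(P_0,P_1)\ne\emptyset$. If (A1), (A2) and (A3,i) hold, $P_0$ and $P_1$ have compact support, and $f\in B_\ell$, then $\tilde V_1^\sigma(P_0,P_1)<\infty$.
\end{lemma}

\begin{proof}
Since $w_f(0+)=0$, there are $s_n>0$, $n\geq1$, with $\sum_ns_n=1/2$ and
\begin{equation}\label{sn}
\sum_n\big(\sqrt{s_n}+w_f(\sqrt{s_n})\big)<\infty.
\end{equation}
Put $t_1:=1/2$ and $t_{n+1}:=t_n+s_n$. Take mutually independent $W$, $X(0)$ with law $P_0$, $Y_1$ with law $P_1$, and $U_1,U_2,\dots$ uniform on $[0,1]$. All of them except $W$ are $\F_0$--measurable. Define
\begin{gather*}
\zeta_n:=\sigma(W(t_{n+1})-W(t_n)),\qquad R_n:=\{f(Y_n+\zeta_n)<U_nf(Y_n)\},\\
Y_{n+1}:=Y_n+\zeta_n1_{R_n^c},\qquad
\alpha:=-\sum_n1_{R_n}\frac{\zeta_n}{s_{n+1}}1_{[t_{n+1},t_{n+2})}.
\end{gather*}
One such step, started from the density $f$ with a fixed increment $z$, is rejected with probability $\int(f(y)-f(y+z))^+dy\le w_f(|z|)$. It produces the density
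\[
f(y)+f(y)\wedge f(y-z)-f(y)\wedge f(y+z),
\]
whose average over any symmetric law of $z$ is $f(y)$.

The variables $\gamma_n:=|\zeta_n|/\sqrt{s_n}$ are i.i.d.\ and have all moments. Let $\mathcal{G}$ be the $\sigma$--field they generate. Given $\mathcal{G}$, the $\zeta_n$ are independent and symmetric. Hence, given $\mathcal{G}$, each $Y_n$ has density $f$, and
\begin{equation}\label{rej}
P(R_n|\mathcal{G})\le w_f(|\zeta_n|)\le(1+\gamma_n)w_f(\sqrt{s_n}),
\end{equation}
where we used the subadditivity of $w_f$. By (\ref{sn}) and the Borel--Cantelli lemma, only finitely many $R_n$ occur, so $\|\alpha\|_\infty<\infty$ a.s. Put
\[
\xi:=Y_1-Z(1/2),\qquad\beta:=\alpha+2\xi1_{[1/2,1]}.
\]
Then $\beta$ is progressively measurable, and the process with drift $\beta$ satisfies $X(1)=\lim_nY_n$, which has density $f$. This proves the first assertion.

Now make the additional assumptions. The variable $Z(1/2)$ has a density and all moments, and it is independent of the $\sigma$--field $\mathcal{H}$ generated by $Y_1$ and all $U_n,\zeta_n$. So $D:=D_1(\beta)>0$ a.s. Also $\|\beta\|_1\le|\xi|+S$, where $S:=\sum_n\sqrt{s_n}\gamma_n$ is square integrable and $\mathcal{G}$--measurable. If $\ell'(0+)<\infty$, then $J_1(\beta)\le\ell'(0+)\|\beta\|_1$ is integrable.

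If $\ell'(0+)=\infty$, take $s_n=2^{-n-1}$. Integrating $w_f(r)\ell(r)r^{-2}$ over the intervals $[\sqrt{s_n},\sqrt{2s_n}]$ shows that
\begin{equation}\label{sn2}
\sum_nw_f(\sqrt{s_n})\Psi(1/\sqrt{s_n})<\infty,
\end{equation}
which implies (\ref{sn}). With $M:=1\vee\|\alpha\|_\infty$, we have $N_1(\beta)\le(1\vee D^{-1})(1+2|\xi|)M$. By (\ref{e3})--(\ref{e4}),
\[
J_1(\beta)\le C(1+|\xi|)^2(1+D^{q-1})\,(1+S)\Psi(M).
\]
The conditional expectation of $(1+|\xi|)^2(1+D^{q-1})$ given $\mathcal{H}$ is bounded, by H\"older's inequality, (\ref{e6}) and the boundedness of $Y_1$. Since $|\zeta_n|/s_{n+1}=2\gamma_n/\sqrt{s_n}$,
\[
\Psi(M)\le\Psi(1)+\sum_n1_{R_n}(1+2\gamma_n)\Psi(1/\sqrt{s_n}).
\]
Conditioning on $\mathcal{G}$ and using (\ref{rej})--(\ref{sn2}), we find $E[(1+S)\Psi(M)]<\infty$.
\end{proof}

The second lemma selects, strictly before time $1$, a part of the paths of $Z$ whose terminal density is a prescribed $k$.

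\begin{lemma}\label{lK}
Let $k$ be lower semicontinuous and satisfy (\ref{k}), and let $t_0\in(0,1)$. On a suitable filtered space there are times $t_0<t_1<t_2<\dots<1$ and disjoint events $A_n\in\F_{t_n}$ such that
\[
\sum_{n\ge1}P(Z(1)\in dx,A_n)=k(x)dx.
\]
\end{lemma}

\begin{proof}
Let $U_1,U_2,\dots$ be independent $\F_0$--measurable uniform variables, independent of $Z$. We choose inductively $t_n$, $A_n$ and $0\le\phi_n\in C_c(\R^d)$ such that $P(Z(t_n)\in dx,A_n)=\phi_n(x)dx$ and
\[
r_n:=k-\sum_{m<n}\phi_m*\Gamma_{1-t_m}\ge4^{1-n}k.
\]
Suppose that the choices with index $m<n$ have been made. For $t>t_{n-1}$, the law of $Z(t)$ restricted to $(A_1\cup\dots\cup A_{n-1})^c$ has the density
\[
v_t:=P_0*\Gamma_t-\sum_{m<n}\phi_m*\Gamma_{t-t_m}\ge0.
\]
It is jointly continuous in $(t,x)$, and $v_1\ge r_n>0$. As $r_n$ is lower semicontinuous, there is $\phi_n\in C_c(\R^d)$ with $0\le\phi_n\le r_n/2$ and $\int\phi_n\ge\frac14\int r_n$. For $t_n$ close enough to $1$,
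\[
\phi_n\le v_{t_n},\qquad\phi_n*\Gamma_{1-t_n}\le\phi_n+r_n/4.
\]
The first inequality holds since $v_t\to v_1>0$ uniformly on the support of $\phi_n$. The second follows from (\ref{k}), because $e^{|x|^2/c}(\phi_n*\Gamma_s-\phi_n)(x)\to0$ uniformly as $s\to0$. Indeed, this is clear on a large ball, and outside that ball $\phi_n*\Gamma_s(x)\le Cs^{-d/2}e^{-|x|^2/(Cs)}$. Put
\[
A_n:=\{U_nv_{t_n}(Z(t_n))<\phi_n(Z(t_n))\}\setminus(A_1\cup\dots\cup A_{n-1}).
\]
Then $P(Z(t_n)\in dx,A_n)=\phi_n(x)dx$ and $r_{n+1}\ge r_n/4$, so the induction continues. Finally $\int r_{n+1}\le\frac34\int r_n$, so $r_n\to0$ in $L^1$.
\end{proof}

The third lemma combines these constructions. We state it for a difference of two costs, since this form is needed for Theorem \ref{t3}. A superscript on $J_1$ or $T$ indicates the cost.

\begin{lemma}\label{lG}
Let $\ell=\ell_1-\ell_2\geq0$ satisfy (A1). Suppose that $\ell_1$ satisfies (A1), (A2) and (A3,i), and that $\ell_2$ vanishes or satisfies (A1)--(A2). If (R) holds with $h\in\mathcal{S}_{\ell_1}$, then, for the cost $\ell$,
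\[
\tilde V_1^\sigma(P_0,P_1)\le T(k\,dx,h\,dx).
\]
\end{lemma}

\begin{proof}
Put $m:=\ell_1+\ell_2$. Each of $\ell,\ell_1,\ell_2$, evaluated at $|x-y|$, is $1$--Lipschitz in $x$ and in $y$ for the metric $m(|x-y|)$. Fix $\e>0$. Choose $\eta>0$ and $t_0<1$ such that $m(\eta)\le\e$ and $E[m(|\sigma W(1-t_0)|)]\le\e$.

Take the events of Lemma \ref{lK} and split them according to the position of $Z(t_n)$. After relabelling, we have countably many disjoint $A_n\in\F_{t_n}$ of positive probability, with $t_n\in(t_0,1)$, and points $a_n$ such that $|Z(t_n)-a_n|\le\eta$ on $A_n$. Let $\mu_n$ be the law of $Z(1)$ given $A_n$, and let $k_n$ be the density of $P(A_n)\mu_n$. Then $\sum_nk_n=k$ a.e.

For $\chi\in C_c^\infty(\R^d)$ we have $w_{\chi f}(r)\le C(w_f(r)+r\|f\|_{L^1})$. So, by (A3,i), multiplication by $\chi$ preserves $B_{\ell_1}$. Using a partition of unity, write $h=\sum_jh_j$, where $0\le h_j\in B_{\ell_1}$ is nonzero and supported in a ball $\{|y-b_j|\le\eta\}$. Let $\nu_j$ be the probability measure proportional to $h_jdy$. Then
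\begin{equation}\label{spread}
\int m(|x-a_n|)\mu_n(dx)\le2\e,\qquad\int m(|y-b_j|)\nu_j(dy)\le\e.
\end{equation}
Let $\pi$ be a coupling of $k\,dx$ and $h\,dy$, and put
\[
\lambda_{nj}:=\int\frac{k_n(x)}{k(x)}\frac{h_j(y)}{h(y)}\,\pi(dx\,dy).
\]
Then $\sum_j\lambda_{nj}=P(A_n)$ and $\sum_n\lambda_{nj}=\int h_j$. By (\ref{spread}),
\begin{equation}\label{lam}
\sum_{n,j}\lambda_{nj}\ell(|a_n-b_j|)\le\int\ell(|x-y|)\pi(dx\,dy)+3\e.
\end{equation}

Fix $(n,j)$. Apply Lemma \ref{lM} and Theorem \ref{t1}, (ii) with the cost $\ell_1$, the matrix $\sqrt{1-t_n}\,\sigma$, the initial law $P(Z(t_n)\in\cdot\,|A_n)$ and the target $\nu_j$. The uncontrolled terminal law of this problem is $\mu_n$. Rescale time to $[t_n,1]$. By (\ref{e5}) and (\ref{spread}), we obtain a process on $[t_n,1]$ with diffusion matrix $\sigma$ and these two marginals whose drift $\beta_{nj}$, extended by zero, satisfies
\[
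E[J_1^{\ell_1}(\beta_{nj})]\le T^{\ell_1}(\mu_n,\nu_j)+\e\le\ell_1(|a_n-b_j|)+4\e.
\]
Theorem \ref{t1}, (i) gives $E[J_1^{\ell_2}(\beta_{nj})]\ge T^{\ell_2}(\mu_n,\nu_j)\ge\ell_2(|a_n-b_j|)-3\e$. Since (\ref{J}) is linear in the cost,
\begin{equation}\label{block}
E[J_1^\ell(\beta_{nj})]\le\ell(|a_n-b_j|)+7\e.
\end{equation}

Now run $Z$. On $A_n$, at time $t_n$, draw $j$ independently with probability $\lambda_{nj}/P(A_n)$, and continue with the $(n,j)$--th process conditioned to start at $Z(t_n)$. Outside $\bigcup_nA_n$, use no drift. Each piece can be realized on the canonical space of $(X,W)$, since the drift is a.e.\ the left derivative of $X-\sigma W$. So this is the usual concatenation of laws at a stopping time \cite[section 6.1]{SV}. The terminal law of the resulting process is
\[
(g-k)dx+\sum_{n,j}\lambda_{nj}\nu_j=(g-k+h)dx=P_1.
\]
Each path uses at most one $\beta_{nj}$. Hence the drift is a.s.\ bounded and, by (\ref{lam})--(\ref{block}), its expected cost is at most $\int\ell(|x-y|)d\pi+10\e$. As $\pi$ and $\e$ are arbitrary, the lemma follows.
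\end{proof}

The last lemma shows that $N_2(\beta)$ controls the regularity of the terminal law. Put $\chi_j(u):=(1-|u-j|)^+$ for integers $j\ge0$, so that $\sum_j\chi_j=1$ on $[0,\infty)$.

\begin{lemma}\label{lR}
Let $(X,\beta)\in\mathcal{A}^\sigma(P_0,P_1)$, $t_0\in(0,1)$, $j\ge0$, and $A\in\F_{t_0}$ with $A\subset\{\|\beta\|_1>0\}$. The measure
\[
\nu(dx):=E[\chi_j(\|\beta\|_1);A,\ X(1)\in dx]
\]
has a density $h$. For each $\theta\in(0,1)$ there is $C$ such that
\[
w_h(r)\le C\,E[1\wedge(rN_2(\beta))^\theta;A],\qquad r>0.
\]
\end{lemma}

\begin{proof}
Write $N:=N_2(\beta)$, $e(r):=E[1\wedge(rN)^\theta;A]$ and $L(t):=\int_0^t|\beta(s)|ds$. Let $\phi\in C_c^\infty(\R^d)$ with $|\phi|\le1$, let $|z|\le r$, and put
\[
v(t,\cdot):=\big(\phi(\cdot+z)-2\phi+\phi(\cdot-z)\big)*\Gamma_{1-t},
\]
with $\Gamma_0:=\delta_0$. The constants below do not depend on $\phi$, $z$ or $r$. We have $|v|\le4$. Since $\|\nabla^m\Gamma_s\|_{L^1}\le Cs^{-m/2}$ for $m\le3$,
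\[
|v(t,x)|+|\nabla v(t,x)|\le Cb(t),\qquad b(t):=\frac1{\sqrt{1-t}}\Big(1\wedge\frac{r^2}{1-t}\Big).
\]
Note that $b(t)\le r/(1-t)$ and $\int_0^1b(t)dt\le4r$.

The function $v$ solves the backward heat equation of $\sigma W$. By It\^o's formula, $\Theta(t):=\chi_j(L(t))v(t,X(t))$ is the sum of a martingale and a process whose variation on $[t_0,t]$ is at most $C\,\Xi(t)$, where
\[
\Xi(t):=\int_{t_0}^tb(s)|\beta(s)|1_{\{L(s)\le j+1\}}ds.
\]
Let $\tau$ be the first time at which $\Xi$ reaches $1$, and $\tau:=1$ if there is none. Then $\Xi(\tau)=1\wedge\Xi(1)$ and $|\Theta(1)-\Theta(\tau)|\le8\cdot1_{\{\Xi(1)\ge1\}}$. Also $|\Theta(t_0)|\le C(1\wedge r)$. Optional stopping gives
\begin{equation}\label{ito}
|E[\Theta(1);A]|\le C(1\wedge r)P(A)+CE[1\wedge\Xi(1);A].
\end{equation}

We claim that $\Xi(1)\le10(j+1)rN$ on $A$. For $1-s>1/(2N)$ we have $b(s)\le2rN$, so these times contribute at most $2(j+1)rN$. The other times contribute only if $L(s)\le j+1$ for some $s$ with $1-s\le1/(2N)$. In that case
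\[
\|\beta\|_\infty=NL(1)\le N(j+1)+\|\beta\|_\infty/2.
\]
So $\|\beta\|_\infty\le2(j+1)N$, and these times contribute at most $8(j+1)rN$. This proves the claim.

Let $\mathsf{S}_z$ denote translation of measures by $z$, and $\|\cdot\|$ the total variation norm. Since $N\ge1$, the claim and (\ref{ito}), with the supremum taken over $\phi$, give $\|(\mathsf{S}_z-1)^2\nu\|\le Ce(r)$ for $|z|\le r$. We pass to first differences by Marchaud's argument. Put $w(r):=\sup_{|z|\le r}\|(\mathsf{S}_z-1)\nu\|\le2$. The identity $2(\mathsf{S}_z-1)=(\mathsf{S}_{2z}-1)-(\mathsf{S}_z-1)^2$ gives
\[
w(r)\le\tfrac12w(2r)+Ce(r).
\]
As $e(2r)\le2^\theta e(r)$, iteration yields $w(r)\le C\sum_{m\ge0}2^{-m(1-\theta)}e(r)$. Finally $e(r)\to0$ as $r\to0$. So $\nu$ is the limit in total variation of its mollifications, and it has a density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(i) Sufficiency is contained in Lemma \ref{lM}. Conversely, let $(X,\beta)\in\mathcal{A}^\sigma(P_0,P_1)$. The events $A_n:=O_n(\beta)\setminus O_{n-1}(\beta)\in\F_{1-1/n}$, $n\ge2$, partition $\{\|\beta\|_1>0\}$. Let $h_{nj}$ be the density given by Lemma \ref{lR} for $A_n$ and $j$, and put
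\begin{equation}\label{kh}
h:=\sum_{n,j}h_{nj},\qquad k:=\sum_nP(Z(1-1/n)\in\cdot\,,A_n)*\Gamma_{1/n}.
\end{equation}
These are the densities of $X(1)$ and $Z(1)$ on the event $\{\|\beta\|_1>0\}$. Outside this event $X(1)=Z(1)$. Hence $P_1=(g-k+h)dx$.

(ii) Lemma \ref{lG} with $\ell_2=0$ gives $\tilde V_1^\sigma(P_0,P_1)\le T(k\,dx,h\,dx)$. Since $(h-k)dx=P_1-Q$, the right--hand side equals $T(Q,P_1)$ by (\ref{KR}). Now use Theorem \ref{t1}, (i).

(iii) Let $(X,\beta)\in\mathcal{A}^\sigma(P_0,P_1)$ with $E[J_2(\beta)]<\infty$. By (\ref{e1}), it suffices to deduce (R). If $\ell'(0+)<\infty$, or if $\|\beta\|_1=0$ a.s., then $P_1$ has a density in $\mathcal{S}_\ell$ and Remark \ref{rS}, (ii) applies.

In the remaining case we use (\ref{kh}). The function $k$ is a sum of nonnegative continuous functions, so it is lower semicontinuous. One of them is the convolution of a nonzero measure with a nondegenerate Gaussian density, which gives the lower bound in (\ref{k}). The set $\{k>g\}$ is open and Lebesgue null, hence empty.

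It remains to show that $h_{nj}\in B_\ell$. By (\ref{e7}),
\begin{equation}\label{mom}
E[\Psi(N_2(\beta));A_n]\le nE[J_2(\beta)]<\infty.
\end{equation}
Take $\theta\in(1-q,1)$. For $N\ge1$, (A3,i,ii) give
\begin{align*}
\int_0^1\big(1\wedge(rN)^\theta\big)\frac{\ell(r)}{r^2}dr
&\le C\ell(1/N)\int_0^{1/N}\frac{(rN)^{\theta+q}}{r^2}dr+\int_{1/N}^1\frac{\ell(r)}{r^2}dr\\
&\le C\Psi(N).
\end{align*}
By Lemma \ref{lR}, Fubini's theorem and (\ref{mom}), $h_{nj}\in B_\ell$.

(iv) If $\ell'(0+)<\infty$, then (A3,i) holds and every density lies in $\mathcal{S}_\ell$, so (ii) applies. Let $\ell'(0+)=\infty$. Then $\Psi(N)\to\infty$ as $N\to\infty$, and
\[
\vartheta(r):=r^{1/4}+1/\Psi(r^{-1/2})\to0,\qquad r\to0.
\]
For $m\ge1$, put $a_m:=2^{-m-1}$ and choose $r_m$, the reciprocal of a positive integer, with $\vartheta(r_m)\le a_m/m$. Define
\[
H_m:=\{x\in\R^d:x_1/r_m\in\mathbb{Z}+(0,a_m)\},\qquad K:=[0,1]^d\setminus\bigcup_mH_m.
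\]
The set $K$ is compact and has Lebesgue measure at least $1/2$.

Suppose that $P_1(K)=1$ and $E[J_2(\beta)]<\infty$ for some $(X,\beta)\in\mathcal{A}^\sigma(P_0,P_1)$. Since $P_1\ne Q$, some $f:=h_{nj}$ in (\ref{kh}) is nonzero. It vanishes a.e.\ on each $H_m$. The bound (\ref{mom}) did not use (A3). Together with Lemma \ref{lR} for $\theta=1/2$, it gives
\[
w_f(r)\le C\big(r^{1/4}+P(N_2(\beta)>r^{-1/2},A_n)\big)\le C\vartheta(r).
\]
On the other hand, with $e_1,\dots,e_d$ the standard basis,
\[
w_f(r_m)\ge\frac1{r_m}\int_0^{r_m}\int_{H_m}f(x-te_1)\,dx\,dt=a_m\|f\|_{L^1}.
\]
Hence $\|f\|_{L^1}\le C/m$ for all $m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By Theorem \ref{t1}, (i), only the upper bound is needed. The function $\psi(u):=\ell(u)/u$ is non--increasing and at most $C(1+u^{p-1})$. Put $\ell^{(n)}(0):=0$ and
\[
\ell^{(n)}(u):=nu\int_{ue^{-1/n}}^u\psi(v)\frac{dv}v=u\int_0^1\psi(ue^{-r/n})dr,\qquad u>0.
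\]
Then $\ell^{(n)}$ satisfies (A1), and $\ell(u)\le\ell^{(n)}(u)\le C(u+u^p)$. As $n\to\infty$, it decreases to $\ell^-$, where $\ell^-(u):=u\psi(u-)$ and $\ell^-(0):=0$. It is locally Lipschitz on $(0,\infty)$, with derivative at least $-n\psi(u/e)\ge-Cn(1+u^{p-1})$.

Let $\ell_2(u):=\lambda_n(u+u^p)$ with $\lambda_n$ large. Then $\ell_1:=\ell^{(n)}+\ell_2$ satisfies (A1)--(A2) and is comparable to $u^p$ on $(0,1]$. Lemma \ref{lG}, with $k=g$, applies to the cost $\ell^{(n)}\geq\ell$. Letting $n\to\infty$ and using dominated convergence, we get
\begin{equation}\label{left}
\tilde V_1^\sigma(P_0,P_1)\le E[\ell^-(|Y-U|)]\quad\text{whenever }P^U=Q,\ P^Y=P_1.
\end{equation}

It remains to replace $\ell^-$ by $\ell$. Fix such a pair $(U,Y)$. Choose a random vector $\zeta\in\{0,\pm e_1,\dots,\pm e_d\}$ with $\zeta=0$ on $\{Y=U\}$ and $\langle\zeta,Y-U\rangle>0$ elsewhere. Put $Y_r:=Y+r\zeta$ for $0<r<1$. On $\{Y\ne U\}$ we have $|Y_r-U|>|Y-U|$, so $\ell^-(|Y_r-U|)\le|Y_r-U|\psi(|Y-U|)$. Since $\ell^-(u)\le C(1+u)$, Fatou's lemma gives
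\[
\limsup_{r\to0}E[\ell^-(|Y_r-U|)]\le E[\ell(|Y-U|)].
\]
The density of $Y_r$ is a finite sum of translates of fixed integrable functions, so $P^{Y_r}\to P_1$ in total variation. On an enlarged space there is therefore $Y_r'$ with law $P_1$ and $P(Y_r'\ne Y_r)\to0$. By (\ref{left}) for $(U,Y_r')$,
\[
\tilde V_1^\sigma(P_0,P_1)\le E[\ell^-(|Y_r-U|)]+CE[1+|U|+|Y_r'|;Y_r'\ne Y_r].
\]
The last term tends to zero by uniform integrability. Hence $\tilde V_1^\sigma(P_0,P_1)\le E[\ell(|Y-U|)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Suppose that $(X,\beta)$ is a minimizer. Put $\Lambda(x):=\ell(|x|)$, $\Delta(t):=\int_0^t\beta(r)dr$, $\Delta:=\Delta(1)$ and $M:=\|\beta\|_\infty$. By (\ref{e1}) and Theorem \ref{t1}, the law of $(Z(1),Z(1)+\Delta)$ is optimal for $T(Q,P_1)<\infty$. For a continuous nonnegative cost, an optimal coupling of finite cost has a cyclically monotone support \cite[Theorem 2.3]{GM}. That is, permuting the targets of finitely many points of the support does not lower their total cost.

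Let $t=1-s<1$. On an enlarged space, let $(Z',\Delta',M')$ be a conditionally independent copy of $(Z(1),\Delta,M)$ given $\F_t$. Then $\gamma:=(Z(1)-Z')/\sqrt s$ is independent of $\F_t$ and has the law $N(0,2\sigma\sigma^*)$. Cyclical monotonicity gives
\begin{equation}\label{cm}
\Lambda(\Delta+\sqrt s\gamma)+\Lambda(\Delta'-\sqrt s\gamma)-\Lambda(\Delta)-\Lambda(\Delta')\ge0\quad\text{a.s.}
\end{equation}

As $P_1\ne Q$, we have $P(\Delta\ne0)>0$. So there are a compact set $K_0\subset\R^d\setminus\{0\}$ and $p_0>0$ such that $P(\Delta(t)\in K_0)\ge p_0$ for small $s$. The Hessian $\nabla^2\Lambda(x)$ has the eigenvalue $\ell''(|x|)<0$ in the direction $x/|x|$. By compactness, there is $\e>0$, independent of $s$, such that
\[
P\big(\langle\nabla^2\Lambda(x)\gamma,\gamma\rangle\le-\e,\ |\gamma|\le2\big)\ge\e,\qquad x\in K_0.
\]
Choose $R$ with $2P(M>R)<\e p_0$. For every small $s$, the event
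\[
\big\{\Delta(t)\in K_0,\ \langle\nabla^2\Lambda(\Delta(t))\gamma,\gamma\rangle\le-\e,\ |\gamma|\le2,\ M\vee M'\le R\big\}
\]
has positive probability. On it, $\Delta$ and $\Delta'$ are within $Rs$ of $\Delta(t)$. Expand the left--hand side of (\ref{cm}) around $\Delta(t)$. The terms of order zero and one cancel, and what remains is
\[
s\langle\nabla^2\Lambda(\Delta(t))\gamma,\gamma\rangle+o(s)\le-\e s+o(s),
\]
uniformly on the event. This contradicts (\ref{cm}) for small $s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The lower bound follows from $\ell(u)\ge C_\ell u$ and $\|\beta\|_1\ge|X(1)-Z(1)|$. For the cost $u\mapsto u$, we have $J_2(\varphi)=\|\varphi\|_1$. So, for $\e>0$, Theorem \ref{t2}, (iv) gives an admissible drift $\alpha$ with $E[\|\alpha\|_1]\le T_1(Q,P_1)+\e$. By (\ref{e5}), the drifts $\alpha^\delta$ are also admissible. As $\delta\to0$,
\[
E\Big[\int_0^1\ell(|\alpha^\delta(t)|)dt\Big]=E\Big[\int_0^1\delta\,\ell(|\alpha(t)|/\delta)dt\Big]\to C_\ell E[\|\alpha\|_1]
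\]
by dominated convergence, since $\delta\ell(u/\delta)\le\ell(u)\le C(1+u)$.
\end{proof}

\section{Appendix}

We verify (\ref{e1})--(\ref{e6}). Put $\psi(u):=\ell(u)/u$.

The inequalities (\ref{e1}) are due to \cite{MY}. By (A1), $N\ell(u/N)=u\psi(u/N)$ is non--decreasing in $N$. Since $N_1\ge N_2$, we get $J_1\ge J_2$. If $D_i(\varphi)>0$, then $|\varphi|/N_i(\varphi)\le D_i(\varphi)$ a.e., so $J_i(\varphi)\ge\|\varphi\|_1\psi(D_i(\varphi))\ge\ell(D_i(\varphi))$. The cases with $D_i(\varphi)=0$ are trivial.

The first part of (\ref{e2}) follows from the monotonicity of $\ell$ and of $\psi$. For the second, $\ell(u+v)=(u+v)\psi(u+v)\le u\psi(u)+v\psi(v)$. Taking $\lambda=|\varphi(t)|$ and $u=1/N$ in (\ref{e2}) gives (\ref{e3}).

The first line of (\ref{e4}) holds because $\ell$ is non--decreasing. The second holds because, for $0<u\le R$, (\ref{e2}) and (A3,i) give
\[
\ell(u/\lambda)\le R\,\ell(u/(R\lambda))\le CR\lambda^{-q}\ell(u/R)\le CR\lambda^{-q}\ell(u).
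\]

The identity (\ref{e5}) is a form of the scaling used in the Appendix of \cite{MY}. We have $D_i(\varphi^\delta)=D_i(\varphi)$ and $N_i(\varphi^\delta)=N_i(\varphi)/\delta$, and it remains to change variables in (\ref{J}).

For (\ref{e6}), condition on $X(0)$ and project $Z(s)-y$ orthogonally onto the range of $\sigma$. On this subspace the projection has a density that is bounded uniformly in $X(0)$, $y$ and $s\in[1/2,1]$. The function $|x|^{-\kappa}$ is integrable on the unit ball of the subspace and is at most $1$ outside it.

\end{document}
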